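# Spectral Clustering with Perturbed Data: Second-Order Bounds and the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often quantized or otherwise perturbed before a spectral algorithm clusters them. Huang, Yan, Jordan and Taft bounded the resulting mis-clustering rate by the squared error of the second Laplacian eigenvector, which is of order $\sigma^2$ for noise of variance $\sigma^2$. We prove that, for an arbitrary data set, the perturbed eigenvector equals the Nyström extension of the original one, evaluated at the perturbed points, plus a remainder. The remainder is of second order once every point has enough neighbors. For such data, if the eigenvector separates the clusters with a margin, the mis-clustering rate is at most of order $\sigma^4/g^2$, where $g=1-\lambda_2/\lambda_3$ is the relative eigengap. For fixed $g$ it is at most of order $\sigma^{4/(1-\sqrt g)}$. These bounds hold up to logarithmic factors and in any dimension. Examples with Gaussian noise show that the exponent and the noise threshold $\sigma\approx\sqrt g$ are both optimal.

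## 1 Introduction

Large data sets are rarely clustered at full precision. To save storage or communication they are first rounded or compressed, and the analyst needs to know how many cluster labels this will change.

Huang et al. [1] studied this question for spectral bipartitioning. Their main result bounds the mis-clustering rate $\eta$ by the squared distance between the original and perturbed unit eigenvectors. It assumes that the perturbed eigenvector still forms two clusters and that its errors have a particular distributional form. The distance is then estimated by a Taylor expansion and an empirically supported approximation. The estimate is of order $\sigma^2$ and has absolute eigengaps in its denominators.

Later analyses based on matrix norms [2, 3, 4] also control the eigenvector to first order in the noise, which leads to quadratic error rates. The bound of Amini and Razaee [4] is dimension-free. El Karoui [5] and El Karoui and Wu [6] showed that high-dimensional noise multiplies the off-diagonal affinities by a nearly common factor. Under geometric hypotheses, Divol [7] proves relative spectral stability bounds. For manifold samples moved arbitrarily by at most $\delta$ bandwidths, Ageev and Aizenbud [8] bound the eigenspace error by $O(\sqrt\delta)$. Exponential rates and exact recovery are known for mixture models [9, 10], but Section 4 shows that they fail for general data.

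In this paper we give a rigorous end-to-end bound for an arbitrary fixed data set. It assumes nothing about the perturbed eigenvector, and it involves the absolute size of the eigenvalues only through a logarithm. For well-sampled data it raises the tolerable noise level from $\lambda_3-\lambda_2$ to about $\sqrt g$. It also replaces the exponent $2$ by the optimal one, which always exceeds $4$. The key step is to perturb the two sides of the similarity matrix one at a time, so that the first-order effect of the noise averages out on each side.

Section 2 fixes the setting. Section 3 states the bound and the lemmas behind it, Section 4 establishes its tightness, and Section 5 concludes. The proofs are in the Appendix.

## 2 Spectral clustering and data perturbation

### 2.1 Background on the algorithm

Let $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge3$. We measure lengths in units of the kernel bandwidth and put
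$$k(x,y)=e^{-|x-y|^2/2},\qquad K_{ij}=k(x_i,x_j),\qquad D(y)=\sum_jk(y,x_j),\qquad D_i=D(x_i).$$
Since $K$ is positive semidefinite, the Laplacian $L=I-\operatorname{diag}(D_i)^{-1}K$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$. The algorithm splits the data according to the signs of the second eigenvector $v$.

Let $\pi_i=D_i/\sum_jD_j$ and $\|f\|^2=\sum_i\pi_if_i^2$, and normalize $\|v\|=1$. The *Nyström extension* [11] of $v$ is
$$F(y)=\frac{\sum_jk(y,x_j)v_j}{(1-\lambda_2)D(y)},$$
and it satisfies $F(x_i)=v_i$. We write
$$g=1-\lambda_2/\lambda_3,\qquad \kappa=\frac{n^{-1}\sum_iD_i}{\min_iD_i},$$
and let $M$ be any upper bound on $\max_i|v_i|$.

### 2.2 Perturbation of the input

The algorithm receives $\tilde x_i=x_i+w_i$ in place of $x_i$. Quantities computed from these points carry a tilde; for instance, $\tilde D(y)=\sum_jk(y,\tilde x_j)$. The vector $\tilde v$ is normalized with respect to $\tilde\pi$.

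## 3 Mis-clustering rate under data perturbation

The *mis-clustering rate* $\eta$ is the fraction of points on which the two partitions differ, minimized over the two ways of matching their labels. We make one assumption on the noise.

**A.** The coordinates of all the $w_i$ are independent, with mean zero and variance $\sigma^2$. For some $s\in(0,1)$, each coordinate $W$ satisfies $\mathrm E\exp(W^2/s^2)\le2$.

**Remarks.** (i) Gaussian noise and the uniform error of subtractively dithered quantization satisfy A with $s=2\sigma$.

(ii) The noise in [1] needs only four moments, but moments alone cannot control $\eta$. Put $n/2$ points at each of $\pm1$. Let the noise be $\pm\log n$ with probability $1/(2n)$ each, and zero otherwise, so that all its moments tend to zero. With probability tending to $1/e$, exactly one point moves, and its affinities to the others are superpolynomially small. By the Davis–Kahan theorem [12], $\tilde v$ is then superpolynomially close to a multiple of the centered indicator of that point. Hence $\eta\to1/2$.

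### 3.1 Upper bounds on the mis-clustering rate

Define
$$\ell=\log\frac{n}{\lambda_3s}+ds^2,\qquad \rho=s\ell,\qquad N=\min_i\#\{j:|x_j-x_i|\le\ell^{-1/2}\}\ge1,$$
and the effective noise level
$$\varepsilon=\rho^2+\frac{\rho}{\sqrt N}+\frac{e^{d\sigma^2}-1}{N}.\tag{1}$$
For $q\ge2$ let $r_q=4(q-1)/q^2$, which decreases from $1$ to $0$.

**Proposition 1.** *Fix $\bar\lambda<1$. There are $c,C>0$, depending only on $\bar\lambda$, with the following property. Suppose that A holds, $\lambda_2\le\bar\lambda$ and $\varepsilon\le cg$. Then with probability at least $1-1/n$, the eigenvalue $\tilde\lambda_2$ is simple and, for a suitable sign of $\tilde v$, the remainder $z_i=\tilde v_i-F(\tilde x_i)$ satisfies:*

*(a) $\|z\|\le C\varepsilon/g$. Moreover, $\max_i|F(\tilde x_i)-v_i|\le CM\rho$.*

*(b) If $p>2$, $\lambda_2/\lambda_3\le r_p$ and $\varepsilon\le c'$, then*
$$\pi\{i:|z_i|>t\}\le C'(\varepsilon/t)^p\qquad\text{for all }0<t\le1.$$
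*Here $c',C'>0$ depend only on $p$, $M$ and $\bar\lambda$.*

*On the same event, for every $t>0$,*
$$\eta\le\frac1n\#\{i:|v_i|\le t+CM\rho\}+\kappa\,\pi\{i:|z_i|>t\}.\tag{2}$$

The first term in (2) vanishes when $v$ has a margin. This is a quantitative form of the assumption in [1] that the components of $v$ form two clusters.

**Corollary 2.** *In the setting of Proposition 1, suppose that $\min_i|v_i|\ge\gamma\ge3CM\rho$ and $N\ge s^{-2}e^{d\sigma^2}$. Then with probability at least $1-1/n$,*
$$\eta\le\kappa\left(\frac{6Cs^2\ell^2}{g\gamma}\right)^2,\qquad\text{and, under the hypotheses of (b),}\qquad \eta\le C'\kappa\left(\frac{6s^2\ell^2}{\gamma}\right)^p.$$

**Remarks.** (i) The largest permitted $p$ is $2/(1-\sqrt g)$. Up to logarithms, $\lambda_2/\lambda_3=3/4$ gives the rate $\sigma^8$, and $\lambda_2/\lambda_3=0.36$ gives $\sigma^{20}$.

(ii) The exponent improves even without neighbors. If $N=1$ and $ds\le1$, then $\varepsilon=O(s\ell)$, and under the same margin (2) gives the rate $(s\ell)^p$.

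(iii) The dimension enters only through $ds^2$ and $d\sigma^2$. The squared length of the noise vectors may be of order $\log N$, so the points may move by more than a bandwidth.

(iv) Without a margin, the proposition still identifies the output. The perturbed partition agrees with the one given by the signs of $F(\tilde x_i)$, except at points where $|F(\tilde x_i)|\le t$ or $|z_i|>t$.

**Practical applications.** Dithered quantization to $b$ bits per coordinate has $\sigma\asymp2^{-b}$. To certify a target rate $\eta^*$, a quadratic bound calls for about $\frac12\log_2(1/\eta^*)$ bits. Under Corollary 2 the leading term is $\frac1{2p}\log_2(1/\eta^*)$.

### 3.2 Perturbation of the second eigenvector

Below, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\bar\lambda$, and also on $p$ and $M$ in statements that involve $p$. Within a lemma, the constants in the conclusion may depend on those in the hypotheses. We always take $\varepsilon/g$ sufficiently small in terms of these constants.

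Call a function $f$ on a finite probability space *thin* if
$$\|(|f|-t)_+\|^2\lesssim\varepsilon^pt^{2-p}\qquad\text{for all }0<t\le1.$$
Functions with $\|f\|_\infty\lesssim\varepsilon$ are thin. Thinness is preserved by sums, bounded multiples and passage to a comparable measure. By Jensen's inequality it is also preserved by conditional expectations. Call $f$ *nearly bounded* if it is the sum of a thin function and a function with supremum norm $O(1)$.

Write $\nabla f=f_i-f_j$. Consider a form $\mathcal E(f,f')=\sum_{i,j}c_{ij}\nabla f\,\nabla f'$ with $c_{ij}\ge0$, and put $\mathcal E(f)=\mathcal E(f,f)$ and $\|f\|_{\mathcal E}^2=\mathcal E(f)+\|f\|^2$.

**Lemma 3.** *Let $u$ be a nearly bounded unit vector, let $r\le r_p+O(\sqrt\varepsilon)$, and let $a_{ij}\ge0$. Suppose that for all $f$,*
$$\mathcal E(u,f)=r\langle u,f\rangle,\qquad \mathcal E(f)\ge\|f\|^2-\langle f,1\rangle^2-\langle f,u\rangle^2,\qquad \sum a_{ij}(\nabla f)^2\lesssim\|f\|_{\mathcal E}^2.\tag{3}$$
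*If $\|z\|\lesssim\varepsilon$ and, for all $f$,*
$$|\mathcal E(z,f)-r\langle z,f\rangle|\lesssim\varepsilon\Big(\sum a_{ij}|\nabla(u+z)||\nabla f|+\langle|u+z|,|f|\rangle\Big),\tag{4}$$
*then $z$ is thin.*

The proof uses Moser's truncated powers [13] and the Stroock–Varopoulos inequality [14]. The constant $r_p$ is familiar from the $L^p$ spectral theory of hyperbolic manifolds [15].

We apply the lemma to bipartite graphs. Let $G$ be an $n\times n$ matrix with positive entries, row sums $m_i$ and column sums $m_j^*$. Put
$$A=\operatorname{diag}(m)^{-1}G,\qquad B=\operatorname{diag}(m^*)^{-1}G^T,\qquad S(G)=G\operatorname{diag}(m^*)^{-1}G^T.$$
Give the rows and columns the probability measures proportional to $m$ and $m^*$. Then $A$ and $B$ are mutually adjoint conditional expectations.

Write the eigenvalues of $AB=\operatorname{diag}(m)^{-1}S(G)$ as $\theta_k^2$, with $1=\theta_1>\theta_2\ge\dots\ge0$. Let $\lambda_k(G)=1-\theta_k$, and let $u(G)$ be a unit eigenvector for $\theta_2^2$. These objects are unchanged when $G$ is rescaled, and
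$$\lambda_k(G^T)=\lambda_k(G),\qquad u(G^T)=Bu(G)/\theta_2.\tag{5}$$
Positive semidefiniteness gives $\lambda_k(K)=\lambda_k$ and $u(K)=v$, and likewise for $\tilde K$.

Call $G$ *admissible* if $\theta_2\gtrsim1$, $\lambda_3(G)\asymp\lambda_3$ and $\lambda_3(G)-\lambda_2(G)\gtrsim g\lambda_3$. Call $G'$ *close to* $G$ if $m_i'=(1+O(\varepsilon))m_i$ for all $i$, and
$$|S(G')_{ij}-S(G)_{ij}|\lesssim\varepsilon\Big(S(G)_{ij}+\frac{\lambda_3\min_lm_l}{n}\Big)\qquad(i\ne j).\tag{6}$$

**Lemma 4.** *Let $G$ be admissible and let $G'$ be close to $G$.*

*(a) $G'$ is admissible and $|\theta_2'-\theta_2|\lesssim\varepsilon$. The ratios $\lambda_2/\lambda_3$ of $G$ and $G'$ differ by $O(\sqrt\varepsilon)$. For a suitable sign, $\|u(G')-u(G)\|\lesssim\varepsilon/g$.*

*(b) If also $g\gtrsim1$, $\lambda_2(G)/\lambda_3(G)\le r_p+O(\sqrt\varepsilon)$ and $u(G)$ is nearly bounded, then $u(G')-u(G)$ is thin.*

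Part (a) is a relative perturbation bound in the tradition of Barlow and Demmel [16].

### 3.3 Perturbation of the Laplacian matrix

The entries of $L$ change at first order in the noise, so we do not compare $L$ with $\tilde L$ directly. We pass through the half-perturbed matrix $H_{ij}=k(x_i,\tilde x_j)$. Let $\omega=e^{-d\sigma^2/2}$.

**Lemma 5.** *On the event of Lemma 6 below, $H/\omega$ is close to $K$, and $\tilde K/\omega$ is close to $H^T$.*

**Remark.** In each comparison only the points indexing the columns move, and $S(\cdot)$ sums over those points. This is where the noise averages out. Identity (5) joins the two comparisons without loss. Walks that pass through a second point set also appear in landmark diffusion [17], and the factor $\omega$ reflects the effect described in [5, 6].

### 3.4 Perturbation of the similarity matrix

Define
$$Z(y,y')=\sum_j\frac{k(y,x_j)k(y',x_j)}{D(x_j)},\qquad \tilde Z(y,y')=\sum_j\frac{k(y,\tilde x_j)k(y',\tilde x_j)}{D(\tilde x_j)}.$$
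Both denominators use the unperturbed function $D$. Thus for fixed $y,y'$ the second sum has independent terms. Let $\mathcal Y$ be the list of the $2n$ labelled points $x_i,\tilde x_i$.

**Lemma 6.** *With probability at least $1-1/n$, the following hold. For every $j$,*
$$D(\tilde x_j)=(1+O(\rho))\,\omega D_j,\qquad \sum_i\left|\frac{k(\tilde x_j,x_i)}{D(\tilde x_j)}-\frac{K_{ji}}{D_j}\right|\lesssim\rho.\tag{7}$$
*For all pairs $y,y'\in\mathcal Y$ other than the pairs $(\tilde x_i,\tilde x_i)$,*
$$|\tilde Z(y,y')-\omega Z(y,y')|\lesssim\varepsilon\,\omega Z(y,y')+e^{-20\ell}.\tag{8}$$

## 4 Evaluation

We assess the bound with explicit data sets, on which every quantity other than the one being tested is well behaved.

**Proposition 7.** *Let the noise be i.i.d. $N(0,\sigma^2)$, and fix $p'>p>2$. In each case below there is a sequence of data sets and noise levels $\sigma\to0$ with*
$$\tfrac12\le|v_i|\le2,\qquad \kappa=O(1),\qquad \lambda_2\to0,\qquad \ell=O(\log^3(1/\sigma)),\qquad N\ge s^{-2}e^{d\sigma^2},$$
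*such that, with probability tending to one:*

*(a) $\lambda_2/\lambda_3\le r_p$ and $\eta\ge\sigma^{2p'}$;*

*(b) $g\asymp\sigma^2/\log(1/\sigma)$ and $\eta\ge1/4$.*

By (a), the exponent $2p$ in Corollary 2 cannot be increased for any value of the eigenvalue ratio. The example is a ladder whose levels shrink geometrically, like a hyperbolic cusp. By (b), the partition can collapse as soon as $\sigma^2$ exceeds $g$ by a logarithmic factor.

## 5 Conclusion

On well-sampled data, zero-mean noise moves each point at first order, but it changes the rule that classifies the points only at second order. This yields the optimal exponent for the mis-clustering rate and, up to logarithms, the optimal noise threshold in terms of the relative eigengap.

We have not optimized the powers of $\ell$, which restrict the result to $\sigma\lesssim1/\log n$, or the constant $C'$. We do not claim that the terms of (1) involving $N$ are sharp.

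## 6 Appendix

### Proof of Proposition 1

Work on the event of Lemma 6. By Lemma 5 and (7), the row and column measures of $H$ are both comparable to $\pi$.

The matrix $K$ is admissible, so Lemma 4(a) applies to the pair $(K,H/\omega)$. It shows that $H$, and hence $H^T$, is admissible. The lemma therefore applies to $(H^T,\tilde K/\omega)$ as well. Thus $\tilde\lambda_2$ is simple, and
$$u(H)=v+z^{(1)},\qquad \tilde v=u(H^T)+z^{(2)},\qquad \|z^{(1)}\|+\|z^{(2)}\|\lesssim\varepsilon/g.$$

Let $B$ and $\theta_2$ be those of $H$. By the definition of $F$, we have $(Bv)_j=(1-\lambda_2)F(\tilde x_j)$. Writing $F(\tilde x)$ for the vector of these values, (5) gives
$$u(H^T)-F(\tilde x)=\Big(\frac{1-\lambda_2}{\theta_2}-1\Big)F(\tilde x)+\frac{Bz^{(1)}}{\theta_2}.\tag{9}$$
The coefficient in parentheses is $O(\varepsilon)$. Since $B$ is a contraction, $\|F(\tilde x)\|\lesssim1$ and $\|Bz^{(1)}\|\lesssim\varepsilon/g$. This proves the first claim of (a), and the second follows from (7).

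Under the hypotheses of (b), we have $g\ge1-r_p\gtrsim1$, and Lemma 4(b) shows that $z^{(1)}$ is thin. As $|F|\le M/(1-\lambda_2)$, the right side of (9) is thin, so $u(H^T)$ is nearly bounded. The eigenvalue ratio of $H^T$ is at most $r_p+O(\sqrt\varepsilon)$, so Lemma 4(b) shows that $z^{(2)}$ is thin too. Hence $z$ is thin, and
$$\pi\{|z|>t\}\le4t^{-2}\|(|z|-t/2)_+\|^2\lesssim(\varepsilon/t)^p.$$

Finally, if $|v_i|>t+CM\rho$ and $|z_i|\le t$, then $\tilde v_i$ has the sign of $v_i$. Together with $1/n\le\kappa\pi_i$, this gives (2). ∎

### Proof of Corollary 2

The condition on $N$ gives $\varepsilon\le3\rho^2$. Take $t=\gamma/2$ in (2), so that the first term vanishes. Bound the second term by (a) and Chebyshev's inequality, or by (b). ∎

### Proof of Lemma 3

Replacing $a_{ij}$ by $a_{ij}+c_{ij}$, we may assume that $a_{ij}\ge c_{ij}$. Put $\chi_i=\min\{1,\max(\varepsilon,|z_i|)\}$ and $\chi_{ij}=\max(\chi_i,\chi_j)$, and define
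$$I_q=\sum_i\pi_i(\varepsilon^2+z_i^2)\chi_i^{q-2}+\sum_{i,j}a_{ij}(\nabla z)^2\chi_{ij}^{q-2},$$
where $\pi$ is the underlying probability measure. The quantity $I_q$ is nonincreasing in $q$.

Taking $f=z$ in (4) gives
$$\|z\|_{\mathcal E}^2\lesssim\varepsilon^2+\varepsilon(1+\|z\|_{\mathcal E})\|z\|_{\mathcal E},$$
so $\|z\|_{\mathcal E}\lesssim\varepsilon$. Since $\chi\ge\varepsilon$, it follows that $I_q\lesssim\varepsilon^q$ for $q\le2$.

Now fix $2<q\le p$ and **assume that $I_{q-1}\lesssim\varepsilon^{q-1}$.**

*Step 1: a weighted estimate for $u$.* We show that
$$J:=\sum_i\pi_iu_i^2\chi_i^{q-1}+\sum_{i,j}a_{ij}(\nabla u)^2\chi_{ij}^{q-1}\lesssim\varepsilon^{q-1}.\tag{10}$$
There is $M_0\lesssim1$ with $\|(|u|-M_0)_+\|^2\lesssim\varepsilon^p$. Let $u^\flat$ be $u$ clipped to $[-2M_0,2M_0]$, and let $u^\sharp=u-u^\flat$. Then $\|u^\sharp\|^2\le\langle u,u^\sharp\rangle\lesssim\varepsilon^p$. Both parts are nondecreasing functions of $u$, so $\mathcal E(u^\sharp)\le\mathcal E(u,u^\sharp)=r\langle u,u^\sharp\rangle$. Thus $\|u^\sharp\|_{\mathcal E}^2\lesssim\varepsilon^p$.

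Let $\psi=\chi^{(q-1)/2}\le1$. Since $|\nabla\psi|\lesssim|\nabla z|\chi_{ij}^{(q-3)/2}$, we have $\|\psi\|_{\mathcal E}^2\lesssim I_{q-1}$. In particular,
$$\|u\psi\|^2\lesssim\|\psi\|^2+\|u^\sharp\|^2\lesssim\varepsilon^{q-1}.$$
The identity $(\nabla(u^\flat\psi))^2=\nabla u^\flat\,\nabla(u^\flat\psi^2)+u_i^\flat u_j^\flat(\nabla\psi)^2$ and (3) give
$$\mathcal E(u^\flat\psi)\le r\langle u,u^\flat\psi^2\rangle-\mathcal E(u^\sharp,u^\flat\psi^2)+4M_0^2\,\mathcal E(\psi).$$
Here $|\nabla(u^\flat\psi^2)|\le|\nabla(u^\flat\psi)|+2M_0|\nabla\psi|$, so Cauchy–Schwarz yields $\mathcal E(u^\flat\psi)\lesssim\varepsilon^{q-1}$. Finally,
$$\max(\psi_i,\psi_j)|\nabla u|\le|\nabla(u^\flat\psi)|+2M_0|\nabla\psi|+|\nabla u^\sharp|.$$
The last condition in (3) now gives (10).

*Step 2: testing the equation.* For $0<t\le1$, let $\Psi$ and $\Phi$ be the odd functions with
$$\Psi'(x)=\tfrac q2\min(|x|,t)^{q/2-1},\qquad \Phi'=(\Psi')^2.$$
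By Cauchy–Schwarz, $(\nabla\Psi(z))^2\le\nabla z\,\nabla\Phi(z)$. Direct integration gives
$$\Psi(x)^2=r_q\,x\Phi(x)+(q/2-1)^2t^{q-2}(|x|-t)_+^2.\tag{11}$$
We have $|\Phi(z_i)|\lesssim|z_i|\chi_i^{q-2}$ and $|\nabla\Phi(z)|\lesssim|\nabla z|\chi_{ij}^{q-2}$. With $f=\Phi(z)$, the right side of (4) is therefore at most a constant times $\varepsilon(\sqrt{JI_{q-1}}+I_{q-1})\lesssim\varepsilon^q$. Hence
$$\mathcal E(\Psi(z))\le r\langle z,\Phi(z)\rangle+O(\varepsilon^q).\tag{12}$$

*Step 3: using the gap.* Since $|\Psi(z)|\lesssim|z|\chi^{(q-3)/2}\chi^{1/2}$,
$$\langle|\Psi(z)|,1+|u|\rangle^2\lesssim I_{q-1}\sum_i\pi_i(1+u_i^2)\chi_i\lesssim\varepsilon^{q-1}\big(\varepsilon+\|z\|+\|u^\sharp\|^2\big)\lesssim\varepsilon^q.$$
So (3) gives $\mathcal E(\Psi(z))\ge\|\Psi(z)\|^2-O(\varepsilon^q)$. Combining this with (11) and (12), we obtain, uniformly in $t$,
$$(r_q-r)\langle z,\Phi(z)\rangle+(q/2-1)^2t^{q-2}\|(|z|-t)_+\|^2\le O(\varepsilon^q).\tag{13}$$

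*Step 4: iteration.* Suppose that $q\le p-\frac12$, so that $r_q-r\gtrsim1$. With $t=1$, relations (11)–(13) give $\|\Psi(z)\|_{\mathcal E}^2\lesssim\varepsilon^q$. At least a quarter of the interval between any two reals $x,y$ consists of points of modulus at least $\frac12\max(|x|,|y|)$. Therefore
$$|\Psi(x)-\Psi(y)|\gtrsim|x-y|\min\{1,\max(|x|,|y|)\}^{q/2-1}.$$
It follows that $I_q\lesssim\varepsilon^{q-2}I_2+\|\Psi(z)\|_{\mathcal E}^2\lesssim\varepsilon^q$.

Induction in unit steps, starting from an exponent in $(1,2]$, gives $I_q\lesssim\varepsilon^q$ for $q=p-1$ and for $q=p-\frac12$. We may therefore use (13) with $q=p$. Its first term is at least $-O(\sqrt\varepsilon)I_{p-1/2}\ge-O(\varepsilon^p)$. The second term is thus $O(\varepsilon^p)$, which says that $z$ is thin. ∎

### Proof of Lemma 4

Rescale both matrices so that $\sum_im_i=1$, and take inner products with respect to $m$. Write $\lambda=\lambda_3(G)$, $u=u(G)$ and $u'=u(G')$. Define
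$$\mathcal Q(f,f')=\frac1{2\lambda}\sum_{i,j}S(G)_{ij}\nabla f\,\nabla f',\qquad a_{ij}=\frac{S(G)_{ij}}{\lambda}+\frac{\min_lm_l}{n}.$$
Define $\mathcal Q'$ in the same way from $S(G')$, with the same $\lambda$. By (6),
$$|\mathcal Q'(f,f')-\mathcal Q(f,f')|\lesssim\varepsilon\sum a_{ij}|\nabla f||\nabla f'|,\qquad \sum a_{ij}(\nabla f)^2\le2\mathcal Q(f)+2\|f\|^2.\tag{14}$$

*(a)* The form $\mathcal Q$ has eigenvalues $\nu_k=(1-\theta_k^2)/\lambda$, with $1\le\nu_3\le2$ and $\nu_3-\nu_2\gtrsim g$. By (14) and the min–max principle, $|\theta_k'^2-\theta_k^2|\lesssim\varepsilon\lambda$ for $k=2,3$. Hence
$$|\theta_2'-\theta_2|\lesssim\varepsilon\lambda,\qquad |\theta_3'-\theta_3|\lesssim\sqrt\varepsilon\,\lambda,\qquad 2(\theta_2'-\theta_3')\ge\theta_2'^2-\theta_3'^2\gtrsim g\lambda.$$
For the middle bound, divide by $\theta_3$ if $\theta_3\ge\frac12$; otherwise $\lambda\ge\frac12$ and we take square roots. This proves the claims about eigenvalues.

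The eigenvector equation for $u'$, together with (14), gives $\mathcal Q(u')\lesssim1$ and
$$|\mathcal Q(u',f)-\nu_2\langle u',f\rangle|\lesssim\varepsilon\Big(\sum a_{ij}|\nabla u'||\nabla f|+\langle|u'|,|f|\rangle\Big).\tag{15}$$
Write $u'=b_0+b_1u+u^\perp$, where $u^\perp$ is orthogonal to $1$ and $u$, and choose the sign so that $b_1\ge0$. Since $\sum_im_i'u_i'=0$, we have $|b_0|\lesssim\varepsilon$.

Take $f=u^\perp$ in (15), and note that $\|u^\perp\|^2\le\mathcal Q(u^\perp)/\nu_3$. This gives $g\,\mathcal Q(u^\perp)\lesssim\varepsilon\,\mathcal Q(u^\perp)^{1/2}$, so $\|u^\perp\|\lesssim\varepsilon/g$. As $\|u'\|=1+O(\varepsilon)$, we also get $|b_1-1|\lesssim\varepsilon/g$.

*(b)* Consider the disjoint union of the rows and the columns, with probability measure $\frac12(m,m^*)$. For $\mathbf f=(f,f^*)$ put
$$\mathcal E(\mathbf f)=\frac1{2\lambda}\sum_{i,j}G_{ij}(f_i-f_j^*)^2.$$
This form has eigenvalues $(1\pm\theta_k)/\lambda$. The lowest three are $0$, $r=\lambda_2(G)/\lambda$ and $1$.

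Extend functions on the rows by $\hat f=(f,Bf/\theta_2)$. Then $\hat u$ is a nearly bounded unit eigenvector for $r$. Minimizing over $f^*$ shows that $\mathcal Q(f)\le2\mathcal E(\mathbf f)$. Thus (3) holds, with $a$ supported on pairs of rows.

Let $z=u'-u$. Then $\|\hat z\|\lesssim\varepsilon$, and
$$\mathcal E(\hat z,\mathbf f)-r\langle\hat z,\mathbf f\rangle=\frac{\langle(\theta_2^2-AB)z,f\rangle}{2\lambda\theta_2}=\frac{\mathcal Q(u',f)-\nu_2\langle u',f\rangle}{2\theta_2}.$$
So (15) implies (4). By Lemma 3, $\hat z$ is thin, and hence so is $z$. ∎

### Proof of Lemma 5

We use the bounds $\omega\ge e^{-\ell/2}$ and $\varepsilon\lambda_3/n\ge e^{-2\ell}$. By (7), $D(y)\gtrsim\omega$ for $y\in\mathcal Y$.

Observe that $\sum_iZ(y,x_i)=D(y)$ and $\sum_i\tilde Z(y,x_i)=\tilde D(y)$. Summing (8) therefore gives
$$\tilde D(y)=(1+O(\varepsilon))\,\omega D(y)\qquad(y\in\mathcal Y).\tag{16}$$
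This is the condition on row sums for both pairs.

For the first pair, $S(K)_{ij}=Z(x_i,x_j)$ and $S(H/\omega)_{ij}=\tilde Z(x_i,x_j)/\omega$. For the second pair, applying (16) to the column sums gives
$$S(H^T)_{ij}=(1+O(\varepsilon))\frac{Z(\tilde x_i,\tilde x_j)}{\omega},\qquad S(\tilde K/\omega)_{ij}=(1+O(\varepsilon))\frac{\tilde Z(\tilde x_i,\tilde x_j)}{\omega^2}.$$
In both cases (6) follows from (8), because $\omega^{-2}e^{-20\ell}\le\varepsilon\lambda_3\omega/n$. ∎

### Proof of Lemma 6

Let $\xi_j=(|w_j|^2-d\sigma^2)/2$. We use the sub-Gaussian Hoeffding inequality and Bernstein's inequality [18, Theorems 2.6.3 and 2.8.2]. For fixed vectors $y_j$ and scalars $b_j$, they show that each of the bounds
$$\Big|\sum_j\langle w_j,y_j\rangle\Big|\lesssim s\sqrt\ell\,\Big(\sum_j|y_j|^2\Big)^{1/2},\qquad \Big|\sum_jb_j\xi_j\Big|\lesssim s^2(\sqrt{d\ell}+\ell)\,|b|\lesssim\rho\,|b|\tag{17}$$
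fails with probability at most $2e^{-20\ell}$. We apply them at most $11n^2$ times, sometimes conditionally on noise vectors that do not appear in the sum. The total failure probability is below $1/n$.

*Single terms.* First apply (17) to obtain $|\xi_j|\lesssim\rho$ and $|\langle w_j,y-x_j\rangle|\lesssim s\sqrt\ell\,|y-x_j|$, for all $j$ and all $y\in\mathcal Y$ other than $\tilde x_j$. In particular $|w_j|\le2\sqrt\ell$.

Let $R=10\sqrt\ell$. If $|y-x_j|>R$, then both $k(y,x_j)$ and $k(y,\tilde x_j)$ are at most $e^{-32\ell}$. If $|y-x_j|\le R$ and $y$ is not $\tilde x_j$, then
$$k(y,\tilde x_j)=\omega k(y,x_j)\big(1+\langle w_j,y-x_j\rangle-\xi_j+O(\rho^2)\big),\tag{18}$$
and both first-order terms are $O(\rho)$. Summing over $y=x_i$ gives
$$D(\tilde x_j)=\omega D_j\big(1+\langle w_j,\zeta_j\rangle-\xi_j+O(\rho^2)\big),\qquad \zeta_j=\sum_{i:|x_i-x_j|\le R}\frac{K_{ji}}{D_j}(x_i-x_j).\tag{19}$$
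The distant terms are absorbed because $ne^{-32\ell}\le\omega\rho^2$ and $D_j\ge1$. The vector $\zeta_j$ is deterministic, with $|\zeta_j|\le R$ and $\langle w_j,\zeta_j\rangle=O(\rho)$. Equations (18) and (19) imply (7).

*The sums.* Fix a permitted pair $y,y'$, and put $\phi(x)=k(y,x)k(y',x)/D(x)$ and $Z=Z(y,y')$. Call $j$ *near* if $x_j$ is within $R$ of both $y$ and $y'$. The other indices contribute $O(e^{-20\ell})$ to both $Z$ and $\tilde Z$.

Let $j$ be near, and suppose that $|x_i-x_j|\le\ell^{-1/2}$. Increasing a distance of at most $R$ by at most $\ell^{-1/2}$ decreases the kernel by a factor of at most $e^{11}$. Hence $k(y,x_i)\gtrsim k(y,x_j)$, and likewise for $y'$. For the same reason, $D_i\le e^{11}D_j+ne^{-50\ell}\lesssim D_j$. Thus $\phi(x_i)\gtrsim\phi(x_j)$. There are at least $N$ such indices $i$, so
$$\max_{j\text{ near}}\phi(x_j)\lesssim Z/N,\qquad \sum_{j\text{ near}}\phi(x_j)^2\lesssim Z^2/N.\tag{20}$$

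Call $j$ *exceptional* if $\tilde x_j$ is $y$ or $y'$. There are at most two such indices, and none corresponds to both points. We have $k(\tilde x_j,\tilde x_j)/k(\tilde x_j,x_j)=\omega e^{d\sigma^2+\xi_j}$. So for a near exceptional index,
$$\phi(\tilde x_j)=\omega\phi(x_j)\,e^{d\sigma^2}(1+O(\rho)).$$
By (20), these indices contribute at most a constant times $\omega Z(e^{d\sigma^2}-1+\rho)/N$ to $|\tilde Z-\omega Z|$.

For every other near index, (18) and (19) give
$$\phi(\tilde x_j)=\omega\phi(x_j)\big(1+\langle w_j,\,y+y'-2x_j-\zeta_j\rangle-\xi_j+O(\rho^2)\big).$$
The remainders sum to $O(\rho^2\omega Z)$. Conditionally on the exceptional noise vectors, the set of near indices and all coefficients of the first-order terms are fixed. By (17) and (20), those terms sum to $O(\rho\,\omega Z/\sqrt N)$. Adding the contributions proves (8). ∎

### Proof of Proposition 7

Let $T\to\infty$ through the integers, and set $\sigma=e^{-bT}$ and $s=2\sigma$ for a fixed $b>0$. In this proof, constants may depend on all fixed parameters.

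Each data set consists of $O(T)$ blocks in dimension $O(T)$. The blocks have squared diameter $O(T)$, and their mutual squared distances are at least $T^2-O(1)$. There are $e^{O(T)}$ distinct locations, each carrying a fraction $e^{-O(T)}$ of the points. We replicate points so that $\log n\asymp T^3$.

*Reduction to blocks.* With probability tending to one, all $|w_i|\le1/T$. The following argument then applies to both $K$ and $\tilde K$.

Split the symmetrically normalized Laplacian as $\mathcal L=\mathcal L^0+\mathcal L^1$, according to edges within and between blocks. Weights within blocks are at least $e^{-O(T)}$, so the nonzero eigenvalues of $\mathcal L^0$ are at least $e^{-O(T)}$. Also $\|\mathcal L^1\|\le e^{-T^2/2+O(T)}$.

Let $\Pi$ project onto $\ker\mathcal L^0$, and let $\Pi'$ project onto the same number of lowest eigenvectors of $\mathcal L$. By min–max, $\|\mathcal L\Pi'\|\le\|\mathcal L^1\|$, so $\|\mathcal L^0\Pi'\|\le2\|\mathcal L^1\|$. Therefore
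$$\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|\le e^{-T^2/2+O(T)},$$
and
$$\|\Pi\mathcal L\Pi-\Pi'\mathcal L\Pi'\|=\|\Pi\mathcal L^1(\Pi-\Pi')+(\Pi-\Pi')\mathcal L\Pi'\|\le e^{-T^2+O(T)}.\tag{21}$$

The compression $\Pi\mathcal L\Pi$ is the Laplacian of the quotient graph, whose weights are the block sums of the kernel matrix. In our examples its second eigenvalue is separated from its other eigenvalues by $e^{-T^2/2-O(T)}$. By the Weyl and Davis–Kahan theorems, errors of the size in (21) change the eigenvalue ratio and the unit second eigenvector by at most $e^{-T^2/2+O(T)}$.

Consequently, all but a fraction $e^{-T^2+O(T)}$ of the eigenvector's coordinates are within $1/T$ of their block's value in the quotient. For $v$ this holds at every coordinate, since coincident points share a value.

*Effect of the noise.* Put $\beta=1/(1+2\sigma^2)$. A Gaussian integral gives $\mathrm E\tilde K_{ij}=\beta^{d/2}K_{ij}^\beta$ for $i\ne j$, as in [1, Lemma 3]. Each block sum has variance $O(n^3)$. With probability tending to one, all block sums are therefore within $n^{7/4}$ of those of $(\beta^{d/2}K_{ij}^\beta)$. After normalization, this error is negligible compared with (21). It thus suffices to study the quotient of $(K_{ij}^\beta)$, where $\beta=1$ corresponds to the original data.

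*Markers.* Each block has a private coordinate plane, in which all other blocks sit at the origin. In that plane its points occupy two locations on the unit circle.

- In an ordinary block, the two locations have affinity $\frac13$ and carry proportions $\frac14$ and $\frac34$.
- In one special block, they have affinity $\frac12$ and carry equal proportions.

Between any two blocks, these coordinates contribute the factor $e^{-\beta}$. Within a block they contribute the average factor $\frac58+\frac383^{-\beta}$ or $\frac12+\frac122^{-\beta}$, respectively. Both averages equal $\frac34$ at $\beta=1$, where their derivatives are $-\frac18\log3$ and $-\frac18\log4$.

So the special marker only multiplies the internal weight of its block by a factor $1+\alpha$. For the original data $\alpha=0$, and for the perturbed data $0<\alpha\asymp\sigma^2$.

*(a) Construction.* Fix $a>0$ such that $q=(1+e^{-2a^2})/2$ is rational. For $0\le k\le T$, block $(k,\pm)$ has $n_k=n_0q^k$ points. Its empirical distribution is the product of three factors:

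- the single position $(kT,\pm T'/2)\in\mathbb R^2$, where $T'^2-T^2$ is a constant chosen below;
- the uniform distribution on $\{-a,a\}^{T-k}\times\{0\}^k\subset\mathbb R^T$;
- its marker, with $(0,+)$ as the special block.

All degrees are of order $n_kq^{T-k}=n_0q^T$, so $\kappa=O(1)$.

Let $q_\beta=(1+e^{-2a^2\beta})/2$. Apart from the marker factors, the block sums are as follows.

| Pair of blocks | Block sum |
|---|---|
| $(k,\pm)$ with itself | $n_k^2q_\beta^{T-k}$ |
| $(k,\pm)$ with $(k+1,\pm)$ | $n_kn_{k+1}q_\beta^{T-k-1}e^{-\beta(a^2+T^2)/2}$ |
| $(k,+)$ with $(k,-)$ | $n_k^2q_\beta^{T-k}e^{-\beta T'^2/2}$ |

All other pairs contribute errors of the size in (21).

Define $h>0$ by $e^{-2h}=q^2/q_\beta$. Each entry of the table is proportional to $e^{-2hk}$. Up to negligible errors and a factor $e^{-T^2/2+O(1)}$, the quotient Laplacian is therefore
$$(\Lambda f)_{k,\pm}=e^{-h}(f_{k,\pm}-f_{k+1,\pm})+e^h(f_{k,\pm}-f_{k-1,\pm})+\tfrac\mu2(f_{k,\pm}-f_{k,\mp}),$$
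for some $\mu>0$. Terms with an index out of range are omitted, and row $(0,+)$ is divided by $1+\alpha$.

Let $h_0$ and $\mu_0$ be the values at $\beta=1$. The perturbed values differ from them by $O(\sigma^2)$. We choose $T'^2-T^2$ so that $\mu_0=r_p(2\cosh h_0-2)$.

*The original data.* When $\alpha=0$, the operator $\Lambda$ is the sum of a two-point operator, with eigenvalues $0$ and $\mu$, and a commuting path operator. Taking successive differences turns the path operator into a Dirichlet problem. Its nonzero eigenvalues are thus
$$2\cosh h-2\cos\frac{j\pi}{T+1},\qquad 1\le j\le T.$$
The second eigenvector of $\Lambda$ is $f_{k,\pm}=\pm1$, with eigenvalue $\mu$. At $\beta=1$ the eigenvalue ratio is below $r_p$ by an amount of order $T^{-2}$. By the reduction, $\lambda_2/\lambda_3\le r_p$ and $v_i=\pm1+o(1)$. Since $\lambda_3=e^{-T^2/2+O(1)}$, the claims about $\lambda_2$, $\ell$ and $N$ also hold.

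*The perturbed data.* Let $(\tilde\mu,f)$ be the second eigenpair of $\Lambda$. The eigenvalue $\mu$ is separated by a constant, and level $0$ has constant mass. Hence $\tilde\mu=\mu+O(\alpha)$ and $f_{0,\pm}=\pm1+O(\alpha)$.

Put $f_k^{\rm ev}=(f_{k,+}+f_{k,-})/2$ and $f_k^{\rm od}=(f_{k,+}-f_{k,-})/2$. For $1\le k\le T$, these satisfy the eigenvalue equation of the path, with eigenvalues $\tilde\mu$ and $\tilde\mu-\mu$ respectively. At an eigenvalue $2\cosh h-2\cosh\vartheta$ with $\vartheta>0$, every solution is a multiple of
$$e^{hk}\big[\sinh((T-k+1)\vartheta)-e^{-h}\sinh((T-k)\vartheta)\big].$$
For $\vartheta$ in a compact subset of $(0,\infty)$, this expression is positive and of order $e^{\vartheta T}e^{(h-\vartheta)k}$.

For $f^{\rm od}$ we have $\vartheta\to h_0$, so $|f_T^{\rm od}|=e^{o(T)}$. For $f^{\rm ev}$ we have $\vartheta\to\vartheta_0$, where
$$\sinh(\vartheta_0/2)=(1-2/p)\sinh(h_0/2).$$
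Orthogonality of $f$ to the constants reads
$$2\sum_ke^{-2hk}f_k^{\rm ev}=-\alpha f_{0,+}.$$
The sum is of the order of $f_0^{\rm ev}$, so $|f_0^{\rm ev}|\asymp\sigma^2$. It follows that
$$|f_T^{\rm ev}|=e^{(h_0-\vartheta_0-2b+o(1))T}.$$

If $2b<h_0-\vartheta_0$, then $f_{T,+}$ and $f_{T,-}$ have the same sign and diverge in modulus. The original partition separates these two blocks. Under either matching of labels, almost all of one block is therefore mis-clustered, and
$$\eta\gtrsim q^T=\sigma^{2h_0/b}.$$
As $b\uparrow(h_0-\vartheta_0)/2$, the exponent tends to $4h_0/(h_0-\vartheta_0)$. This in turn tends to $2p$ as $a\to0$. Fixing $a$ and $b$ so that the exponent is below $2p'$ proves (a).

*(b)* Take $b=1$. Place three blocks, with markers only, at the vertices of an equilateral triangle of side $T$. Block 2 is special. Block 1 has $1+\delta$ times as many points as each of the others, where $\delta\asymp\sigma^2/T$.

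Up to scale, the quotient has masses $(1+\delta)^2$, $1+\alpha$ and $1$. The two edges at block 1 have weight $1+\delta$, and the third edge has weight $1$.

For $\alpha=0$, the nonzero eigenvalues are $1+\delta+2/(1+\delta)=3-\delta+O(\delta^2)$ and $3+\delta$. Thus $g\asymp\delta$, and $v$ tends to $(2,-1,-1)/\sqrt2$ on the three blocks. The conditions on $\kappa$, $\lambda_2$, $\ell$ and $N$ hold as before.

For the perturbed data, $\delta=o(\alpha)$. At $\delta=0$, the nonzero eigenvalues are $1+2/(1+\alpha)$ and $3$, and the second eigenvector tends to $(-1,2,-1)/\sqrt2$. The gap is of order $\alpha$, so restoring $\delta$ changes this vector by $o(1)$. The algorithm therefore cuts off block 2 instead of block 1, and $\eta\to1/3$. ∎
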